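# The Optimal Speed of Mobile Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile asynchronous federated learning (AFL), faster devices meet the server more often but exchange fewer bits per meeting. Existing analyses of this trade-off give upper bounds for particular algorithms. This paper determines the best training time over all protocols, up to universal constants. Consider $N$ devices with heterogeneous smooth nonconvex losses in high dimension, Poisson contacts with mean spacing $\lambda$, and exponential contact times. We prove that the minimax time to reach gradient norm $\epsilon$ is
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\lambda\,(1+\omega)\,N^{-1/(2+\omega)}\Big),$$
where $\omega$ is the model dimension divided by the mean capacity of a contact in nats, and is proportional to speed. The lower bound allows arbitrary messages and local training. A new multiscale extrapolation algorithm attains it. Consequently, there is an optimal order of speed, at which a contact carries $\Theta(\log N)$ bits per parameter. Training at this speed is $\Theta(\sqrt N/\log N)$ times faster than at high speed. The slowdown at high speed disappears if only uploads are limited.

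## I. Introduction

Vehicles and other mobile devices can train a shared model through a mobile edge server (MES), but they can communicate with it only during occasional contacts. Their updates are therefore stale, and their messages must be compressed. Speed acts on these difficulties in opposite directions, because it shortens both the wait for a contact and the contact itself.

Yan et al. [1] studied this trade-off for local stochastic gradient descent with top-$k$ uploads. Their convergence bound first falls and then rises with speed, and they attribute the rise to sparsification error. An upper bound for one algorithm cannot show that high speed is harmful in itself. This leaves three questions. Does the best protocol have an optimal speed? Where is that speed? Which resource determines it?

We answer these questions in the communication-limited setting, where local computation is not charged. The contributions are as follows.

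- **A lower bound for all protocols.** The time per unit of optimization progress is at least of order $\lambda(1+\omega)N^{-1/(2+\omega)}$. This holds with arbitrary encoders, arbitrary query points, unlimited uploads, and advance knowledge of all contacts.
- **A matching algorithm.** Its time agrees with the lower bound up to a universal constant, uniformly in speed and with no logarithmic gap. At low speed it makes order $\sqrt N$ accurate gradient steps per inter-contact time, although every upload is based on a download from an earlier contact.
- **The optimal speed and its cause.** We locate the optimal speed within a constant factor. We also show that, with unlimited downloads, the $\sqrt N$ speedup survives heavy compression of the uploads. High speed is harmful because devices cannot download the moving model accurately enough.

Section II reviews related work, and Section III gives the model. Section IV establishes the lower bound, Section V presents the algorithm, and Section VI derives the effect of speed. Section VII concludes.

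## II. Related Work

### A. FL over Mobile Networks

The closest work is [1], from which we take the exponential contact model, the order of upload and download, and the scaling with speed. That work treats noisy gradients and does not limit downloads. Ref. [2] accelerates AFL by relaying between devices, and [3] studies operating regimes of decentralized learning under mobility and bandwidth limits. We know of no earlier minimax characterization in terms of speed.

### B. Asynchronous Optimization and Variance Reduction

Optimal time complexities are known for other asynchronous models, with compression and homogeneous data [4], and with heterogeneous data and free communication [5]. The bound in [5] charges the response time of the slowest device for each of the $L\Delta/\epsilon^2$ steps.

When devices answer immediately, SPIDER and PAGE [6], [7] need $O(N+\sqrt N L\Delta/\epsilon^2)$ queries. This was recently proved optimal for individually smooth losses [8]. At low speed, our algorithm attains the same number of *contacts*, even though an answer is typically delayed by order $N$ contacts.

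The algorithm builds on nested variance reduction [9], normalized descent [10], tracking by quantized differences [11], and hemisphere sampling [12]. Its analysis uses a discrete form of the classical Marcinkiewicz square-function inequality [13]. The new step is to extrapolate gradients across time scales, so that this inequality controls the total cost of staleness.

### C. Communication Lower Bounds

Refs. [14], [15] show that downlink costs limit the benefit of additional workers. They treat permanent links and zero-respecting methods with random sparsification. Our lower bound counts the bits of arbitrary messages, and its exponent varies continuously with contact capacity.

The construction uses the chain principle of [16], the alternating assignment of links in [17], and product gates related to those in [15]. Hiding a direction in an average of local functions also appears in [8]. The new ingredient is a moving key, shared between two groups of devices and renewed on many time scales.

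## III. System Model

### A. System Overview

One MES and $N\ge2$ devices seek a point $w\in\mathbb R^s$ with $\|\nabla F(w)\|\le\epsilon$, where $F=\frac1N\sum_nF_n$. Device $n$ accesses $F_n$ through an oracle that returns its exact value and gradient.

*Assumption 1:* Every $\nabla F_n$ is $L$-Lipschitz.

*Assumption 2:* $F(0)-\inf F\le\Delta$, and $\|\nabla F_n(0)\|^2\le2L\Delta$ for every $n$.

Assumption 2 holds, for example, if all local losses are nonnegative and at most $\Delta$ at the origin. No similarity between devices is assumed. We write $K=L\Delta/\epsilon^2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants only, and $a_0,a_1,\dots$ are universal constants.

### B. Mobility Model

The contacts of the devices form independent Poisson processes with mean spacing $\lambda$. Each contact has an independent exponential contact time $\tau$ with mean $c$. It carries $\lfloor A\tau\rfloor$ bits in each direction, where $A$ is the transmission rate. A contact is an atomic event on the training clock, so $\tau$ determines only its capacity.

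As in [1], devices with speed $v$ have $c=C/v$ and $\lambda=\Lambda/v$, where $C$ and $\Lambda$ depend on the geometry. Define
$$\omega=\frac{s}{Ac\ln2}=\frac v{v_0},\qquad v_0=\frac{AC\ln 2}{s},\qquad \nu=N^{1/(2+\omega)}.$$
Then
$$\Pr(A\tau\ge s\log_2X)=X^{-\omega}\qquad(X\ge1).\tag{1}$$

### C. The AFL Training Process

At a contact, the device uploads one message and then downloads one message. Messages are arbitrary functions of the sender's history, the contact capacity, and shared randomness. Devices do not communicate with each other. Between contacts, a device may compute freely and query its oracle at arbitrary points, with at most $Q$ queries in total. All parties know the system parameters.

The *minimax training time* $T^*$ is the infimum of the deadlines by which some protocol makes the MES output an $\epsilon$-stationary point, with probability at least $2/3$ on every instance.

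*Assumption 3:* For a sufficiently large $a_0$,
$$K\ge a_0N,\qquad Q\ge K^2,\qquad s\ge K^3\ln Q,\qquad Ac\ge\log_2N.$$

The large dimension is needed only for the lower bound. The algorithm requires just $s\ge\log_2N$ in its place.

## IV. Convergence Limits of AFL

The exponent has a simple informal explanation. Suppose the model makes $S$ steps per inter-contact time. Each step needs a device with two contacts in a window of length about $\lambda/S$, which has probability about $S^{-2}$. The model has moved about $S$ steps since this device last saw it, so the first contact must carry $s\log_2S$ bits. By (1), this has probability $S^{-\omega}$. Thus one expects $S^{2+\omega}\lesssim N$. We now construct losses for which neither prediction nor local training avoids these costs.

**Cutoffs.** Let $\chi_{a,b}$ be a smooth radial function that equals $1$ for $\|x\|\le a$, equals $0$ for $\|x\|\ge b$, and has negative radial derivative in between. Put
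$$\beta=\chi_{0.2,0.3},\qquad\psi=\chi_{0.1,6},\qquad \Phi_u(x)=\tfrac12(\|x\|-1)_+^2-\kappa\,\chi_{0.1,0.5}(x-u).$$
Let $\varphi(y)=\phi(\|y\|)y/\|y\|$, where $\phi$ is smooth, $0\le\phi'\le1$, $\phi(t)=t$ for $t\le3$, and $\phi$ is constant for $t\ge4$. The map $\varphi$ is $1$-Lipschitz. The cutoffs, $\varphi$, and their first two derivatives are bounded independently of dimension. The universal constants $\kappa$ and $S_0\ge4$ are fixed in Appendix A.

**Scales.** Let $S\ge S_0$ be a power of two and $P\le K$ a multiple of $S$, with $S\lesssim\sqrt N$. Set
$$S_l=S2^{-l},\qquad\sigma_l=S4^{-l},\qquad r_l=S16^{-l}\qquad(0\le l\le l_*),$$
where $l_*$ is the last index with $r_l\ge S_0$. At level $l$, divide the *links* $1,\dots,P$ into consecutive *epochs* $I_{l,1},I_{l,2},\dots$ of length $S_l$. Let $e_l(j)$ be the index of the epoch containing $j$. There are at most $P$ pairs $(l,e)$.

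**Hidden vectors.** Let $m=\lceil\log_2(600PNQ)\rceil$. The variable consists of blocks $x_j\in\mathbb R^m$, *switches* $z_{l,e}\in\mathbb R^m$, and a block $y\in\mathbb R^D$ containing all remaining coordinates. Thus $s-D\le2Pm$ and $D\ge s/2$.

Draw $u_j,u_{l,e}\in\mathbb R^m$ and $\theta^0_{l,e},\theta^1_{l,e}\in\mathbb R^D$ independently and uniformly from the unit balls. Put $\theta_{l,e}=\theta^0_{l,e}+\theta^1_{l,e}$. Each tuple of epochs $\mathbf e=(e_l)_l$ defines a *key* $Y_{\mathbf e}=\sum_lr_l\theta_{l,e_l}$. The key is *admissible* for link $j$ if $e_l\ge e_l(j)$ for all $l$. Define
$$b_j=\beta(x_j-u_j),\qquad q_j=b_1\cdots b_{j-1}(1-b_j),$$
$$b_{l,e}=\beta(z_{l,e}/\sigma_l-u_{l,e}),\qquad q_{l,e}=b_{l,1}\cdots b_{l,e}(1-b_{l,e+1}),$$
$$Y^g=\sum_{l,e}r_lq_{l,e}\theta^g_{l,e},\qquad \mathrm{lock}_j(y)=\sum_{\mathbf e\text{ admissible for }j}\beta(y-Y_{\mathbf e}),$$
where $b_{l,e}=0$ beyond the last epoch. Let $\gamma_{l,1}=1$. For $e\ge2$, let $\gamma_{l,e}$ be the average of $b_j$ over $j\in I_{l,e-1}$.

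**Losses.** The $N_g$ devices of parity $g\in\{0,1\}$ hold
$$\begin{aligned}f^g={}&\sum_j\Phi_{u_j}(x_j)+\sum_{l,e}\sigma_l\Big[\Phi_{u_{l,e}}\Big(\frac{z_{l,e}}{\sigma_l}\Big)-\gamma_{l,e}\,\psi\Big(\frac{z_{l,e}}{\sigma_l}-u_{l,e}\Big)\Big]+\frac{\|y\|^2}2+\sum_{l,e}r_l^2q_{l,e}^2\\&-\frac N{N_g}\Big[\big\langle S\varphi(y/S),Y^g\big\rangle+\sum_{j\equiv g\ (\mathrm{mod}\ 2)}q_j\,\mathrm{lock}_j(y)\,\psi(x_j-u_j)\Big].\end{aligned}\tag{2}$$
Let $f$ be the average over devices. It pulls $y$ toward the current key, but each device sees only one of the two shares of that pull. The next link becomes visible only near an admissible key.

**Lemma 1.** *There is a universal $\epsilon_0>0$ such that, with probability at least $0.99$:*

1. *each $f^g$ is $O(1)$-smooth, $f(0)-\inf f\lesssim P$, and $\|\nabla f^g(0)\|^2\lesssim P$;*
2. *$\|\nabla f\|\le\epsilon_0$ implies $\|x_j-u_j\|\le1/2$ for all $j$.*

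*Proof:* See Appendix A. □

The next lemma shows that a successful run requires a particular pattern of contacts.

**Lemma 2.** *Fix a deterministic protocol and a schedule of contacts at distinct times in $(0,T]$. With probability at least $0.99$ over the hidden vectors, the following implication holds. If the output satisfies $\|x_j-u_j\|\le1/2$ for all $j$, then there are contacts at times $t_1<\dots<t_P$ such that, for every $j\ge2$:*

1. *the device in contact at $t_j$ had its preceding contact at a time $t_j^-\ge t_{j-1}$;*
2. *for every $l\le l_*$, this device downloaded more than $s\log_2r_l$ bits during $[t_{j-2S_l},t_j^-]$, where $t_i=0$ for $i\le0$.*

*Proof:* See Appendix B. □

**Lemma 3.** *If $S\ge a_1\nu$ and $T=\lambda(1+\omega)P/(16S)$, then the random schedule admits such contacts with probability at most $0.01$.*

*Proof:* See Appendix C. □

**Theorem 1.** *Under Assumptions 1–3,*
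$$T^*\gtrsim K\lambda(1+\omega)N^{-1/(2+\omega)}.$$
*This holds even if uploads are unlimited and the schedule is known in advance. If downloads are unlimited, it holds with $\omega$ replaced by $0$.*

*Proof:* Let $S$ be the least power of two that is at least $\max(S_0,a_1)\nu$. Let $L_0$ be the smoothness constant in Lemma 1, and put $\eta=L_0\epsilon/(L\epsilon_0)$. Give devices of parity $g$ the loss $(L\eta^2/L_0)f^g(w/\eta)$.

On the event of Lemma 1, these losses are $L$-smooth. Their gap is $O(P\epsilon^2/L)$, and their squared initial gradients are $O(P\epsilon^2)$. Hence Assumption 2 holds for a suitable multiple $P\asymp K$ of $S$. An $\epsilon$-stationary point of $F$ corresponds to an $\epsilon_0$-stationary point of $f$.

A protocol that meets the deadline of Lemma 3 would therefore locate all $u_j$ with probability at least $0.99\cdot\frac23$. Apply Lemma 2 conditionally on the schedule and the protocol's randomness, and then apply Lemma 3. The same probability is at most $0.02$, a contradiction.

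The proof of Lemma 2 fixes the schedule and places no limit on uploads. With unlimited downloads, omit its second conclusion and set $\omega=0$ in Appendix C. □

## V. Multiscale Extrapolation Algorithm

Few devices can report on a very recent model, while many can report on an older one. The algorithm therefore extrapolates from old, accurate gradient estimates and uses recent reports only to correct the extrapolation. The auxiliary notation of this section is independent of Section IV.

Rescale so that $\lambda=1$, $L=1$ and $\epsilon=200$. Then $\Delta\asymp K$. Divide time into *frames* of length $H=100(1+\omega)$, and each frame into $M=2^J\le\sqrt N$ *slots*. The model during slot $r$ is $w_r$, with $w_r=0$ for $r\le0$. It will always satisfy $\|w_{r+1}-w_r\|\le1$.

### A. Compression and Tracking

*Lattice code.* For $x\in\mathbb R^d$, let $[x]_\rho$ be a nearest point of $(\rho/\sqrt d)\mathbb Z^d$, so that $\|x-[x]_\rho\|\le\rho/2$. Suppose both parties know a ball of radius $R\ge\rho$ containing $x$. The lattice cells meeting this ball lie in a ball of radius $2R$. By volume, there are at most $(2\sqrt{2\pi e}R/\rho)^d$ of them. Thus $[x]_\rho$ can be sent with at most
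$$d\log_2(18R/\rho)\ \text{bits}.\tag{3}$$

*Sign code.* Let $V\in\mathbb R^{2s}$ satisfy $\|V\|\le\rho$. Given a shared standard Gaussian vector $\xi$, send a random sign $b$ with conditional mean $\operatorname{sign}\langle\xi,V\rangle\cdot\|V\|/\rho$. Then $\sqrt{\pi/2}\,\rho b\xi$ has mean $V$. Averaging $k$ independent copies uses $k$ bits and gives variance at most $\pi s\rho^2/k$.

*Tracking.* Each contact is independently labeled "tracking" with probability $1/2$. Device $n$ and the MES share vectors $\hat w_n,\hat g_n$ and a number $R_{n,t}\ge1$ such that, at the start of frame $t$,
$$\|\hat w_n-w_{tM}\|\le R_{n,t}M,\qquad\|\hat g_n-\nabla F_n(w_{tM})\|\le4R_{n,t}M.\tag{4}$$
Initially $\hat w_n=\hat g_n=0$ and $R_{n,0}=\sqrt{2\Delta}$.

During frame $t$, write $R=R_{n,t}$. Over the tracking contacts, the MES streams $[w_{tM}-\hat w_n]_{RM}$ and the device streams $[\nabla F_n(\hat w_n)-\hat g_n]_{2RM}$. If these contacts offer at least $6s$ bits in total, both parties add the corrections to $\hat w_n$ and $\hat g_n$ at the end of the frame and set $R_{n,t+1}=R/2+1$. Otherwise they keep the vectors and set $R_{n,t+1}=R+1$.

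**Lemma 4.** *The bounds (4) always hold. For $t\ge t_0=\lceil\log_2(2\Delta)\rceil$, we have $\mathbb ER_{n,t}^{2+\omega}\le5^{2+\omega}$.*

*Proof:* See Appendix D. □

### B. Extrapolation across Scales

For $0\le j\le J$, *block* $(j,k)$ consists of the slots $k2^j,\dots,(k+1)2^j-1$. For $j<J$, its *parent* is $(j+1,k^+)$, where $k^+=\lfloor k/2\rfloor-1$. A parent ends no later than its child begins. The ancestors $(j,k_j(r))$ of block $(0,r)$, including that block itself, satisfy
$$\lfloor r/2^j\rfloor-2\le k_j(r)\le\lfloor r/2^j\rfloor.\tag{5}$$
Indeed, this range of indices is closed under taking parents.

For a sequence $h=(h_r)$, write $h[j,k]=(h_{k2^j},h_{(k-1)2^j})$. Let $\mathsf P_k$ be the $2\times2$ matrix for which $h[j,k]=\mathsf P_kh[j+1,k^+]$ whenever $h$ is affine. For even and odd $k$, respectively,
$$\mathsf P_k=\begin{pmatrix}2&-1\\3/2&-1/2\end{pmatrix},\qquad \mathsf P_k=\begin{pmatrix}5/2&-3/2\\2&-1\end{pmatrix}.$$
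Both have norm at most $4$. Define the normalized extrapolation error
$$\delta_{j,k}(h)=2^{-j}\big\|h[j,k]-\mathsf P_kh[j+1,k^+]\big\|.$$

**Lemma 5.** *If $\|h_r-h_{r-1}\|\le1$ for all $r$, then $\delta_{j,k}(h)\lesssim1$. Moreover, for every frame,*
$$\sum_{r\in\text{frame}}\ \sum_{j<J}\delta_{j,k_j(r)}(h)^2\lesssim M.$$

*Proof:* See Appendix E. □

**Remark 1.** Bounding each level separately would give $MJ$. Lemma 5 says that a Lipschitz trajectory cannot be unpredictable at all scales at once. This removes a logarithmic loss without any assumption on second derivatives.

Devices evaluate gradients at *anchors* $Z_{j,k}\in\mathbb R^{2s}$, which approximate $w[j,k]$. Let $\ell=\lceil1/\omega\rceil$. Call level $j$ a *restart level* if $\ell$ divides $j$ or $j=J$. At a restart level, set $Z_{j,k}=[\,w[j,k]\,]_{2^j}$. At every other level, set
$$X=w[j,k]-\mathsf P_kZ_{j+1,k^+},\qquad\varrho=\lfloor\|X\|\rfloor+1,\qquad Z_{j,k}=\mathsf P_kZ_{j+1,k^+}+[X]_{\varrho/8}.\tag{6}$$

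Apply gradients to pairs componentwise. The *answer* of device $n$ for block $(j,k)$ is
$$V_{n,j,k}=\begin{cases}\nabla F_n(Z_{j,k})-\mathsf P_k\nabla F_n(Z_{j+1,k^+}),&j<J,\\ \nabla F_n(Z_{J,k})-(\hat g_n,\hat g_n),&j=J,\end{cases}$$
where $\hat g_n$ is taken at the start of frame $k$. Put $\rho_{n,j,k}=\lfloor\|V_{n,j,k}\|\rfloor+1$ for $j<J$. Put $\rho_{n,J,k}=8R_{n,k}M$, which bounds $\|V_{n,J,k}\|$ by (4). An answer is encoded with $s$ sign bits, together with the integer $\rho_{n,j,k}$ if $j<J$.

*Band* $i$ consists of the levels $j\le J$ with $\lfloor j/\ell\rfloor=i$. Only nonempty bands are used.

**Lemma 6.** *During frame $t$, the anchors of all current blocks in band $i$, and those of their parents, can be sent to device $n$ with at most*
$$s\log_2(R_{n,t}M2^{-i\ell})+a_2s\ell\tag{7}$$
*bits. The answers for these blocks need at most $a_2s\ell$ bits. Moreover, with $\bar R_{n,t}=\max_{t-2\le t'\le t}R_{n,t'}$ and $t\ge2$,*
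$$\sum_{r\in\text{frame }t}\ \sum_{j\in\text{band }i}4^{-j}\rho_{n,j,k_j(r)}^2\lesssim M\bar R_{n,t}^2.\tag{8}$$

*Proof:* See Appendix F. □

### C. The Algorithm and Its Training Time

**Algorithm 1: Multiscale extrapolation**

1. Run tracking throughout. Label each contact "tracking" with probability $1/2$, and "$i$" with probability $\mu_i=2^{-i/3}/10$. These probabilities sum to less than one. Leave the other contacts unused.
2. At a contact labeled $i$, send the anchors for band $i$ if $A\tau$ is at least (7). The device computes its answer for each current block of this band that is in its first third.
3. At a contact labeled $i$ with $A\tau\ge a_2s\ell$, the device uploads its computed answers for the current blocks of this band that are in their last third.
4. Let $p_{n,j,k}$ be the probability, given the history at the start of block $(j,k)$, that device $n$ delivers its answer. This is a known function of the current $R_{n,t}$. Let $\hat V_{n,j,k}$ be the decoded answer divided by $p_{n,j,k}$, or zero if none arrives. At the end of the block, set
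$$G_{J,k}=\frac1N\sum_n\big((\hat g_n,\hat g_n)+\hat V_{n,J,k}\big),\qquad G_{j,k}=\mathsf P_kG_{j+1,k^+}+\frac1N\sum_n\hat V_{n,j,k}\quad(j<J).$$
Here $\hat g_n$ is again taken at the start of frame $k$. Estimates that need a block of negative index are skipped.
5. Keep the model at zero for $t_0+2$ frames. During the next $\lceil\Delta/M\rceil$ frames, let $g_r$ be the first component of $G_{0,r}$ and set $w_{r+1}=w_r-g_r/\|g_r\|$, with $0/0=0$. Output the model of a uniformly random slot from these frames.

**Proposition 1.** *For every frame $t\ge t_0+2$,*
$$\frac1M\sum_{r\in\text{frame }t}\mathbb E\|G_{0,r}-\nabla F(Z_{0,r})\|^2\le(a_3M/\nu)^{2+\omega},$$
*where $a_3\ge1$.*

*Proof:* See Appendix G. □

**Theorem 2.** *Under Assumptions 1–3,*
$$T^*\asymp K\lambda(1+\omega)N^{-1/(2+\omega)}.\tag{9}$$

*Proof:* Theorem 1 gives the lower bound. For the upper bound, first suppose $\nu\ge a_3$, and let $M$ be the largest power of two not exceeding $\nu/a_3$. The first component of $Z_{0,r}$ is within $1/2$ of $w_r$. By Proposition 1, the average of $\mathbb E\|g_r-\nabla F(w_r)\|$ is at most $3/2$.

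If $\nu<a_3$, take $M=1$ and use $g_r=\frac1N\sum_n\hat g_n$ instead. Lemma 4 bounds the expected error by $20$. In both cases $M\asymp\nu$.

Smoothness gives
$$F(w_{r+1})\le F(w_r)-\|\nabla F(w_r)\|+2\|g_r-\nabla F(w_r)\|+\tfrac12.$$
Summing over at least $\Delta$ slots shows that the output has expected gradient norm at most $42$. By Markov's inequality, this norm is at most $\epsilon=200$ with probability greater than $2/3$.

The elapsed time is $O(H(K/M+\log K))=O((1+\omega)K/\nu)$, because $\nu\le\sqrt K$. Each device makes $O(K)\le Q$ queries. □

## VI. Impact of Device Speed

Let $T_0=K\Lambda/v_0$, which does not depend on $v$. Speeds range over the values allowed by Assumption 3, namely $0<v\le v_0s/\ln N$.

**Corollary 1.** *The minimax training time is*
$$T^*(v)\asymp T_0\Big(1+\frac{v_0}v\Big)N^{-1/(2+v/v_0)}.$$
*Its infimum is $\asymp T_0\ln N/\sqrt N$, whereas $T^*(v)\asymp T_0$ for all $v\ge v_0\ln N$. For $N$ above a universal constant, every speed within a factor two of the optimal training time satisfies*
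$$v\asymp\frac{v_0}{\ln N}=\frac{AC}{s\log_2N}.$$

*Proof:* Substitute $\lambda=\Lambda/(v_0\omega)$ into (9). Put $x=\omega\ln N$, and divide $(1+1/\omega)N^{-1/(2+\omega)}$ by $\ln N/\sqrt N$. The ratio is $O(1)$ at $x=1$. It is at least $e^{x/6}/x$ for $\omega\le1$, and at least $N^{1/6}/\ln N$ for $\omega\ge1$. These bounds determine the infimum and force $x\asymp1$ near it. Finally, $1\le\nu\le e$ when $\omega\ge\ln N$. □

To identify the cause of the slowdown, let $T^*_{\rm free}$ be the minimax time when downloads are unlimited and uploads still carry $\lfloor A\tau\rfloor$ bits.

**Theorem 3.** *Under Assumptions 1–3,*
$$\frac{T_0}{\sqrt N}\cdot\frac{v_0}{v}\ \lesssim\ T^*_{\rm free}(v)\ \lesssim\ \frac{T_0}{\sqrt N}\Big(1+\frac{v_0}v\Big).$$
*In particular, $T^*_{\rm free}(v')\lesssim T^*_{\rm free}(v)$ whenever $v\le v_0$ and $v'\ge v$.*

*Proof:* See Appendix H. □

**Remark 2.** Corollary 1 shows that the twofold effect of mobility reported in [1] holds for the best possible protocol once both directions are limited. Its cause and location differ from those suggested by the bound in [1]. The sparsification factor there stays bounded until an average contact carries only a few coordinates. The minimax time turns upward much earlier, when a contact still carries order $\log N$ bits for every coordinate. By Theorem 3, limiting uploads alone does not produce this slowdown.

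## VII. Conclusions

We have determined the minimax training time of mobile AFL up to universal constants. The speedup from $N$ devices is $N^{1/(2+v/v_0)}$, and the optimal speed is of order $AC/(s\log N)$. The loss at higher speeds comes from the cost of downloading a moving model. The results assume atomic contacts, identical contact statistics, exact local gradients and uncharged computation, and the lower bound requires high dimension. Gradient noise, energy budgets and relaying remain to be studied.

## Appendix A: Proof of Lemma 1

**A good event.** Let $\Gamma$ be the Gram matrix of the vectors $\theta_{l,e}$. Each entry of $\Gamma-2I$ has second moment $O(1/D)$. Hence $\|\Gamma-2I\|\le1/S$, except with probability $O(P^2S^2/D)=O(1/a_0)$. All $u_j$ and $u_{l,e}$ have norm greater than $1/2$, except with probability $2P2^{-m}$. We work on the intersection of these events, which has probability at least $0.99$.

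Since $\Gamma\succeq I$, distinct keys are at distance at least $r_{l_*}\ge S_0$. The summands of each lock therefore have disjoint supports. Each lock takes values in $[0,1]$ and has bounded first and second derivatives. All keys, and $Y=Y^0+Y^1$, have norm at most $2\sum_lr_l<2.2S$.

**Derivatives of the products.** Consider independent trials with success probabilities $b_i=\beta(x_i-u_i)$. Let $q$ be the distribution of the first failure, with an extra outcome for no failure. It is multilinear in $b$, and
$$\Big\|\frac{\partial q}{\partial b_i}\Big\|_1\le2\prod_{h<i}b_h,\qquad\Big\|\frac{\partial^2q}{\partial b_i\partial b_k}\Big\|_1\le2\prod_{h<k,\,h\ne i}b_h\quad(i<k).$$
Also $\|\nabla b_i\|^2\lesssim1-b_i$, because $1-b_i$ is nonnegative and has bounded Hessian. The probabilities of at least one and at least two failures give
$$\sum_i(1-b_i)\prod_{h<i}b_h\le1,\qquad\sum_{i<k}(1-b_i)(1-b_k)\prod_{h<k,\,h\ne i}b_h\le1.$$
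Let $\partial$ denote differentiation along a unit vector with blocks $\xi_i$. The terms containing a Hessian of $b_i$ contribute $O(\sum_i\|\xi_i\|^2)$. Applying Cauchy–Schwarz to the other terms of the chain rule yields
$$\|\partial q\|_1+\|\partial^2q\|_1\lesssim1.\tag{10}$$

Both $(q_j)_j$ and $(q_{l,e})_e$ are subvectors of such distributions. For $\mathbf q=(r_lq_{l,e})_{l,e}$, the identities $r_l/\sigma_l=4^{-l}$ and $r_l/\sigma_l^2=1/S$ give
$$\|\mathbf q\|_1\lesssim S,\qquad\|\partial\mathbf q\|_1\lesssim1,\qquad\|\partial^2\mathbf q\|_1\lesssim1/S.\tag{11}$$
The last bound uses that different levels depend on disjoint variables.

**Smoothness and initial conditions.** We have $N/N_g\le3$. By (10), the sum containing the locks has bounded value, gradient and Hessian. By (11), $\|\mathbf q\|^2$ and $\langle S\varphi(y/S),Y^g\rangle$ have bounded Hessians. The $\Phi$ terms are separable and $O(1+\kappa)$-smooth.

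For $e\ge2$, the term containing $\gamma_{l,e}$ is
$$-2^{-l}\sum_{j\in I_{l,e-1}}b_j\,\psi(z_{l,e}/\sigma_l-u_{l,e}).$$
Its Hessian has norm $O(2^{-l}+S_l^{-1/2}+\sigma_l^{-1})=O(2^{-l})$, and the same bound holds for $e=1$. At a fixed level, these terms use disjoint variables. Summing over levels proves smoothness.

Near the origin, all $b_j$, all $b_{l,e}$ and all $\Phi$ terms vanish. Thus $f(0)\le0$ and $\|\nabla f^g(0)\|^2\lesssim l_*+1\le P$. Furthermore,
$$U:=\tfrac12\|y\|^2-\langle S\varphi(y/S),Y\rangle+\|\mathbf q\|^2\ge\|\mathbf q\|^2-\tfrac12\|Y\|^2\ge-O(S).$$
Since $\sum_{l,e}\sigma_l\le2P$, we obtain $\inf f\ge-O((1+\kappa)P)$.

**Stationary points.** There is $\epsilon_0\in(0,0.1)$, independent of $\kappa\ge0$, such that
$$\|\nabla\Phi_u(x)-\nabla\psi(x-u)\|>\epsilon_0\quad\text{if }\|u\|\le1\text{ and }\|x-u\|\ge0.3.\tag{12}$$
Indeed, all three summands have nonnegative components along $x-u$. Write $d=\|x-u\|$. For $d\le5$, the component from $\psi$ is bounded below. For $d\ge5$, the component from $\frac12(\|x\|-1)_+^2$ is at least $(d-2)^2/d\ge1$.

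Suppose $\|\nabla f\|\le\epsilon_0$. If $\|y\|>3S$, the locks vanish locally and $\|\nabla_yf\|\ge0.8S$, which is impossible. Hence $\|y\|\le3S$, where
$$U=\tfrac12\|y-Y\|^2-\tfrac12\mathbf q^{\mathsf T}(\Gamma-2I)\mathbf q.$$
The lock terms have bounded gradient, so $\|y-Y\|\lesssim1$. By (11), the gradient of $U$ in the switches is also $O(1)$. These constants do not depend on $\kappa$ or $S_0$.

Suppose some $\|x_j-u_j\|$ or $\|z_{l,e}/\sigma_l-u_{l,e}\|$ lies in $[0.2,0.3]$. In that block, the term containing $\kappa$ has gradient norm $\gtrsim\kappa$, while all other terms together contribute $O(1)$. Choose $\kappa$ large enough to exclude this. Then every $b_j$ and $b_{l,e}$ is locally constant and equals $0$ or $1$.

Suppose $j$ is the first link with $b_j=0$. For every $l$ and $e\le e_l(j)$ we have $\gamma_{l,e}=1$, so (12) forces $b_{l,e}=1$. Therefore $Y$ is a key admissible for $j$. Choose $S_0$ so large that the bound on $\|y-Y\|$ keeps $y$ at distance greater than $1/2$ from all other keys. Then
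$$\nabla_yf=y-Y-\psi(x_j-u_j)\nabla\beta(y-Y).$$
The last term, including its sign, is a nonnegative multiple of $y-Y$. Hence $\|y-Y\|\le\epsilon_0$ and $\mathrm{lock}_j(y)=1$. Since $q_j=1$, (12) now gives $\|\nabla_{x_j}f\|>\epsilon_0$, a contradiction. Thus all $b_j=1$. □

## Appendix B: Proof of Lemma 2

Since the schedule is fixed, we may place all queries at time zero or immediately after a download, in a definite order. Extend the protocol arbitrarily to inconsistent oracle answers and messages, keeping the cap $Q$.

A point *hits* link $j$, switch $(l,e)$, or key $\mathbf e$ if, respectively, $\|x_j-u_j\|$, $\|z_{l,e}/\sigma_l-u_{l,e}\|$, or $\|y-Y_{\mathbf e}\|$ is at most $1/2$. A query *exposes* link $j$ if it is made by a device of the parity of $j$, hits all earlier links, and hits a key admissible for $j$. A party becomes *informed* of $j$ after making such a query or receiving a message from an informed party. We establish three claims outside events of small probability.

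**Claim 1.** *Only a party already informed of $j$ hits link $j$, whether by a query or by the output.*

Replace every cutoff centered at $u_j$ by zero. The resulting run is independent of $u_j$. The modified oracle is exact at queries that neither hit nor expose $j$. By induction over events, until the first violation of the claim, each uninformed party has the same history in the two runs. The first violating point is therefore one of at most $NQ+1$ points independent of $u_j$. By volume, the failure probability is at most $(NQ+1)2^{-m}$.

**Claim 2.** *For $e\ge2$, the first query hitting switch $(l,e)$ is preceded by a query hitting a link in $I_{l,e-1}$.*

Replace the cutoffs centered at $u_{l,e}$ by zero. The modified oracle is exact until either kind of hit occurs. The same argument gives the same failure probability. Over all indices, Claims 1 and 2 fail with probability at most $2P(NQ+1)2^{-m}<0.007$.

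**Claim 3.** *If a query of device $n$ hits key $\mathbf e$, then for each $l$, switch $(l,e_l)$ was hit earlier. Between the first such hit and this query, device $n$ downloaded more than $s\log_2r_l$ bits.*

Fix $(l,e)$ and a device $n$ of parity $g$. Condition on all hidden vectors except $\theta=\theta^{1-g}_{l,e}$. Call a point *critical* if it hits a key with $e_l=e$. There are at most $P^{l_*+1}$ keys, so a fixed point is critical with probability at most $P^{l_*+1}(2r_l)^{-D}$.

Delete all lock summands with $e_l=e$, and delete the term containing $\theta$ from $Y^{1-g}$. The modified run is independent of $\theta$. Suppose none of its at most $NQ$ queries is critical. Then its queries agree with the true ones up to and including the first hit of switch $(l,e)$, or throughout if there is no such hit.

From that hit onward, simulate device $n$ alone with its modified oracle, once for each possible string of $\lfloor s\log_2r_l\rfloor$ further downloaded bits. These simulations produce at most $Qr_l^s$ points, all independent of $\theta$. The modified oracle of device $n$ is exact at every noncritical point, because $f^g$ does not contain $Y^{1-g}$. If the claim fails, the first critical query of device $n$ is therefore among these points.

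A union bound over devices and pairs $(l,e)$ gives failure probability at most
$$2N^2QP^{l_*+2}S^{s-D}2^{-D}<0.003.$$
Here the logarithm of the factor before $2^{-D}$ is $O(K\ln K\ln Q)$, while $D\ge\frac12K^3\ln Q$.

**The contacts.** Assume the three claims, and suppose the output hits all links. Let $t_j$ be the contact at which the MES first becomes informed of $j$. The uploading device must have exposed $j$ itself.

Any query exposing $j\ge2$ hits link $j-1$. Its device cannot expose $j-1$, because it has the other parity. By Claim 1, this query follows a download at or after $t_{j-1}$. Since uploads precede downloads, $t_{j-1}\le t_j^-<t_j$.

The exposing query also hits an admissible key $\mathbf e$. Fix $l$. If $j\le2S_l$, Claim 3 gives the required bit count directly. Otherwise $e_l\ge2$. By Claim 2, the first hit of switch $(l,e_l)$ follows a hit of some link
$$i>(e_l-2)S_l\ge j-2S_l.$$
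That hit follows an exposure of $i$, which occurs no earlier than $t_{i-1}\ge t_{j-2S_l}$. Claim 3 again gives the bit count. □

## Appendix C: Proof of Lemma 3

Set $\lambda=1$, measure contact times in units of $c$, and extend the contact processes to negative times. Put $W=1+\omega$ and $W_l=W2^{-l/2}$. Call a contact at time $t$ *useful* if:

- its device has another contact in $(t,t+W/S]$; and
- for every $l\ge0$, the total contact time of this device in $[t-W_l,t]$ is at least $\omega\ln(S/S_0)-3\omega l$.

Suppose the contacts in Lemma 2 exist. At most $P/16$ indices have $t_j-t_{j-1}>W/S$. Since $\sum_j(t_j-t_{j-2S_l})\le2S_lT$, at most $2^{-l/2}P/8$ indices have $t_j-t_{j-2S_l}>W_l$. In total, at most $P/2$ indices are excluded.

For each remaining $j\ge2$, the contact at $t_j^-$ is useful. For $l\le l_*$, this follows from the bit count and $\ln16<3$. For $l>l_*$, the required amount is nonpositive. There are thus at least $P/4$ distinct useful contacts.

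Now consider a contact at a given time. Its contact time $X$ is a unit exponential. Let $B_l$ be the total contact time of the same device at ages in $(W_{l+1},W_l]$. By the Poisson property, $X,B_0,B_1,\dots$ are independent, and they are independent of later contacts. Define
$$\Xi=\sum_{l\ge0}\min\{B_l,3\omega(l+1)\}.$$
Let $l'\ge0$ be the least index such that $B_l\le3\omega(l+1)$ for all $l\ge l'$. It is almost surely finite, and $3\omega l'+\sum_{l\ge l'}B_l\le\Xi$. The second usefulness condition at $l'$ implies $X\ge\omega\ln(S/S_0)-\Xi$. Its probability is therefore at most $(S_0/S)^\omega\,\mathbb Ee^\Xi$.

If $B$ is a sum of a Poisson$(w)$ number of unit exponentials, then
$$\Pr(B>x)\le\sum_{i\ge0}e^{-x}\frac{x^i}{i!}\cdot\frac{w^{i+1}}{(i+1)!}.$$
Consequently,
$$\mathbb Ee^{\min(B,b)}=1+\int_0^be^x\Pr(B>x)\,dx\le\sum_{i\ge0}\frac{(bw)^i}{(i!)^2}\le e^{2\sqrt{bw}}.$$
It follows that
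$$\ln\mathbb Ee^\Xi\le2\sum_l\sqrt{3\omega(l+1)W_l}\lesssim1+\omega.$$

By the Campbell–Mecke formula, the expected number of useful contacts in $[0,T]$ is at most $NT(W/S)(S_0/S)^\omega e^{O(1+\omega)}$. Markov's inequality bounds the probability of at least $P/4$ such contacts by $(a\nu/S)^{2+\omega}$ for a universal $a$. Take $a_1=10a$. □

## Appendix D: Proof of Lemma 4

The bounds (4) hold initially by Assumption 2. Given (4), the two corrections have norms at most $RM$ and $5RM$. By (3), each needs at most $6s$ bits. After a successful frame, the errors relative to $w_{tM}$ and $\nabla F_n(w_{tM})$ are at most $RM/2$ and $2RM$. The motion during any frame adds at most $M$ to each error. This proves (4) by induction.

Tracking contacts with $\tau\ge c$ have rate $1/(2e)$ and carry at least $Ac/2$ bits each. Any $9\omega$ or more of them suffice. A Chernoff bound shows that a frame fails with probability at most
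$$\exp\big(9\omega-(1-e^{-1})H/(2e)\big)\le2^{-p},\qquad p=2+\omega.$$
Thus $R_{n,t+1}=\xi_tR_{n,t}+1$, where the $\xi_t\in\{1/2,1\}$ are independent and $\|\xi_t\|_{L^p}\le(2\cdot2^{-p})^{1/p}\le2^{-1/2}$. Minkowski's inequality gives
$$\|R_{n,t}\|_{L^p}\le2^{-t/2}\sqrt{2\Delta}+(1-2^{-1/2})^{-1}\le5\qquad(t\ge t_0).\qquad\square$$

## Appendix E: Proof of Lemma 5

Let $D_{j,k}=h_{k2^j}-2h_{(k-1)2^j}+h_{(k-2)2^j}$, whose norm is at most $2^{j+1}$. The extrapolation error uses grid indices between $k-5$ and $k$, and it vanishes on affine sequences. It is therefore a combination of $D_{j,k-3},\dots,D_{j,k}$ with bounded coefficients. This proves $\delta_{j,k}\lesssim1$.

By (5), the sum in the lemma uses $h$ only on an interval of length $O(M)$. Replace $h$ by its constant extension outside this interval, so that $\sum_r\|h_r-h_{r-1}\|^2\lesssim M$. Each block at level $j$ is an ancestor of $2^j$ slots. It suffices to prove
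$$\mathcal E^2:=\sum_{j\ge0}\sum_k2^{-j}\|D_{j,k}\|^2\lesssim M.$$
This sum is finite, because at large levels only $O(1)$ differences are nonzero and they are uniformly bounded.

Let $\mathcal H^2$ and $\mathcal O^2$ be its parts with even and odd $k$. The vectors $2^{-(j+1)/2}D_{j,2k}$ are the coefficients of the increment sequence in the orthonormal Haar system. Bessel's inequality gives $\mathcal H^2\lesssim M$. The identity
$$2D_{j,2k-1}=D_{j+1,k}-D_{j,2k}-D_{j,2k-2}$$
gives $\mathcal O\le\mathcal E/\sqrt2+\mathcal H$. Since $\mathcal E\le\mathcal H+\mathcal O$, we conclude that $\mathcal E\le7\mathcal H$. □

## Appendix F: Proof of Lemma 6

Along a chain of ancestors, suppress $k$ and put $e_j=2^{-j}\|Z_{j,k}-w[j,k]\|$. At restart levels, $e_j\le1$. At other levels, (6) gives
$$e_j\le2^{-j}+\delta_j(w)+\tfrac12e_{j+1}.\tag{13}$$
Let $h^n_r=\nabla F_n(w_r)$. This sequence has increments of norm at most one. For $j<J$, smoothness gives
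$$2^{-j}\rho_{n,j}\le2^{-j}+\delta_j(h^n)+e_j+8e_{j+1}.\tag{14}$$
By Lemma 5, $e_j\lesssim1$. All transmitted integers $\varrho$ and $\rho$ are therefore $O(M)$, and each costs $O(\log_2N)=O(s)$ bits. This proves the bound on upload length.

Put $j^+=\min\{(i+1)\ell,J\}$. Among levels $i\ell,\dots,j^+$, the last is a restart level and at most two are restart levels. Applying Minkowski's inequality to (13) yields
$$\sum_{j=i\ell}^{j^+}e_j^2\lesssim1+\sum_{j<J}\delta_j(w)^2.$$
Combine this with (14), sum over the frame, and apply Lemma 5 to $w$ and $h^n$. By (5), level $J$ contributes at most $64M\bar R_{n,t}^2$. This proves (8).

For a download during slot $r$, first send $[w_r]_{2^{i\ell}}$. Since $\|w_r-\hat w_n\|\le2R_{n,t}M$, this costs at most $s\log_2(36R_{n,t}M2^{-i\ell})$ bits. Next send, from coarse to fine, all anchors with
$$i\ell\le j\le j^+,\qquad\lfloor r/2^j\rfloor-2\le k\le\lfloor r/2^j\rfloor.$$
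At a restart level, both components of $w[j,k]$ are within $O(2^j)$ of the point already sent. The anchor therefore costs $O(s)$ bits by (3). At any other level, the parent has already been sent, and (6) costs $O(s)$ bits. These $O(\ell)$ anchors include all the required ones, which proves (7). □

## Appendix G: Proof of Proposition 1

Fix a block $(j,k)$ in band $i$. Condition on all contacts and labels before it begins, and on the coding randomness of completed blocks. This determines the anchors, all $V_{n,j,k}$ and $\rho_{n,j,k}$, and each device's current tracking number $R$.

The first and last thirds of the block are disjoint future intervals, each of length at least $2^j/M$. By (1), suitable downloads and uploads occur at the respective rates
$$\mu_i(RM2^{-i\ell})^{-\omega}2^{-a_2\ell\omega}\qquad\text{and}\qquad\mu_i2^{-a_2\ell\omega}.$$
Both rates are at most one. Using $1-e^{-x}\ge x/2$ on $[0,1]$ and $1\le\ell\omega\le1+\omega$, we obtain
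$$1/p_{n,j,k}\le e^{O(1+\omega)}\,2^{-i/3}\,4^{-j}M^{2+\omega}R^\omega.\tag{15}$$

Conditionally, the $\hat V_{n,j,k}$ are independent across devices and unbiased. Their second moments are at most $(1+\pi)\rho_{n,j,k}^2/p_{n,j,k}$. Thus $\zeta_{j,k}=\frac1N\sum_n(\hat V_{n,j,k}-V_{n,j,k})$ has conditional mean zero and conditional second moment at most
$$\frac5{N^2}\sum_n\frac{\rho_{n,j,k}^2}{p_{n,j,k}}.$$

Unrolling the estimator along the ancestors of slot $r$ gives
$$G_{0,r}-\nabla F(Z_{0,r})=\sum_{j=0}^J\mathsf P_{k_0(r)}\cdots\mathsf P_{k_{j-1}(r)}\,\zeta_{j,k_j(r)}.$$
Each matrix product is the affine extrapolation from times $k_j(r)2^j$ and $(k_j(r)-1)2^j$ to times $r$ and $r-1$. By (5), its norm is $O(1)$. Each parent ends before its child begins, so the summands are orthogonal in $L^2$.

Sum over frame $t$. All ancestors lie in frames $t-2$, $t-1$ or $t$. Inequalities (8) and (15) hold on every trajectory, so
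$$\sum_r\mathbb E\|G_{0,r}-\nabla F(Z_{0,r})\|^2\le e^{O(1+\omega)}\frac{M^{3+\omega}}{N^2}\sum_n\mathbb E\bar R_{n,t}^{2+\omega}\sum_i2^{-i/3}.$$
Lemma 4 gives $\mathbb E\bar R_{n,t}^{2+\omega}\le3\cdot5^{2+\omega}$. Since $N=\nu^{2+\omega}$, the proposition follows. □

## Appendix H: Proof of Theorem 3

The lower bound is the last statement of Theorem 1. For the upper bound, keep the tracking procedure and use exact anchors $Z_{j,k}=w[j,k]$. Then (14) holds with $e_j=0$, so Lemma 5 gives (8) with the sum taken over all levels.

Label contacts "down" with probability $1/(4H)$ and "up" with probability $1/4$. At a down contact, send the whole trajectory so far. Fix a large universal $a_4$. An up contact with $\tau\ge a_4c$ *counts* for a block if it lies in the block's last third and the device's latest down contact lies in its first third.

A block at level $j$ has duration $d_j=2^jH/M$. For a counting contact, the time since the latest down contact lies between $d_j/3$ and $d_j$. A contact therefore counts for at most two blocks. For each, it carries $\lfloor Ac\rfloor$ fresh sign bits, together with $\rho$ if $j<J$. This fits because $Ac\ge\log_2N$.

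Let $U$ be the number of contacts of one device that count for a given block. It depends only on contacts within that block. Since $d_j\le H$,
$$\mathbb EU\asymp d_j^2/H,\qquad\mathbb EU^2\lesssim(d_j/H)(d_j+d_j^2)\lesssim H\,\mathbb EU.$$
Define $\hat V$ as the sum of the decoded answers divided by $\mathbb EU$. It is conditionally unbiased. Since $s/\lfloor Ac\rfloor\lesssim H$, its conditional second moment is at most
$$\rho^2\,\frac{\mathbb EU^2+(\pi s/\lfloor Ac\rfloor)\,\mathbb EU}{(\mathbb EU)^2}\lesssim\rho^2\,4^{-j}M^2.$$

The argument of Appendix G now gives mean squared error $O(M^2/N)$. The proof of Theorem 2 applies with $\sqrt N$ in place of $\nu$, and gives time $O(K\lambda(1+\omega)/\sqrt N)$. This is the stated upper bound. The final assertion follows by comparing the two bounds. □
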